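\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\sw}{\operatorname{sw}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf\Large The Fighter Problem without Concavity:\\
Exponentially Many Switches of the Optimal Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fighter carrying $n$ missiles meets enemies at the points of a Poisson
process. A salvo of $j$ missiles destroys an enemy with probability $a(j)$,
strictly increasing in $j$, and after a miss the fighter survives with
probability $u$. Let $K(n,t)$ be the smallest salvo that maximizes the expected
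number of enemies destroyed when time $t$ remains. For the Invincible Fighter
($u=1$) and strictly concave $a$, Bartroff and Samuel-Cahn proved that $K(n,t)$
is non-increasing in $t$ and changes value exactly $n-1$ times. We show that
without concavity the worst case is exponential in $n$. For all $a$ and
$0\le u\le1$ there are fewer than $4^n$ changes. For every $0<u\le1$ and every
$m$ there are a sequence $a$ and a stock $n\le4800(m+3)$ for which $K(n,t)$
makes $2^m$ moves, alternately down and up. When $u=1$, such a sequence can be
found within any prescribed uniform distance of any given concave sequence, such
as $1-q^j$, with $4800$ replaced by a constant depending on the given sequence
and the distance. The lower bound does not cover the Frail Fighter ($u=0$).
\end{abstract}

\section{Introduction}

In the \textit{Fighter problem} an aircraft has a stock of missiles and a
limited flying time, during which enemies appear according to a Poisson process
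of rate one. At each encounter it chooses a salvo. A salvo of $j$ missiles
destroys the enemy with probability $a(j)$, where $0=a(0)<a(1)<\cdots$. After a
miss the aircraft survives with probability $u$. The aim is to maximize the
expected number of enemies destroyed. The cases $u=1$ and $u=0$ are called the
\textit{Invincible} and the \textit{Frail} Fighter. Write $K(n,t)$ for the
smallest optimal salvo when $n$ missiles and time $t$ remain. Work on the problem
has centered on three properties:
\begin{description}
\item[{[A]}] $K(n,t)$ does not increase with $t$.
\item[{[B]}] $K(n,t)$ does not decrease with $n$.
\item[{[C]}] $n-K(n,t)$ does not decrease with $n$.
\end{description}

These properties go back to \citet{KB} and \citet{Sam}, who studied the Bomber
problem, where the aim is to survive. \citet{BGRS} treated the Fighter with
continuous ammunition. For discrete ammunition and strictly concave $a$,
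\citet{BS} proved [C] for all $u$, [A] for $u=0$ and $u=1$, and [B] for $u=1$,
and disproved [B] for $u=0$. They also showed that for $u=1$ the salvo $K(n,t)$
runs through all of $n,n-1,\dots,1$ as $t$ grows, so that the optimal rule for
$n$ missiles is described by exactly $n-1$ switching times. The Invincible
Fighter is a version of the investment problem of \citet{DLR}. \citet{Web}
compares the three properties across this family of models and gives numerical
counterexamples in several of them. \citet{Kam} refutes [B] for the discrete time
Bomber, and \citet{KS} study offline versions.

That monotonicity may be lost along with concavity is to be expected; see
\citet{PRK} for irregular optimal rules in a related knapsack problem. One might
still hope that the count $n-1$ survives in a weaker form, say as a polynomial
bound, at least when $a$ is close to a concave sequence. For general finite
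Markov decision processes in continuous time, finitely many switches suffice on a
bounded horizon \citep{Mil,RS}. We know of no earlier superlinear lower bound
for the Fighter problem.

Here we show that no polynomial bound holds when $u>0$, and that the true order
is exponential. Let $S_u(n)$ be the largest number of times that $K(r,\cdot)$ can
change value, over all stocks $r\le n$ and all strictly increasing $a$. We prove
that
\begin{equation}\label{main}
2^{\,n/4800-4}\le S_u(n)\le\frac12\binom{2n}{n}
\qquad\text{for }0<u\le1\text{ and }n\ge14400 .
\end{equation}
The upper bound, which holds for all $n$ and $0\le u\le1$, is proved in
Section~\ref{sec:up}. Sections~\ref{sec:net} and~\ref{sec:rew} prepare the lower
bound, and Section~\ref{sec:ce} completes it. There we also show that, for the
Invincible Fighter, exponentially many switches occur within any uniform distance
$\eta$ of any given concave sequence, at a rate depending on that sequence and on
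$\eta$. For this fighter a generic sequence, in the sense of Baire category,
exceeds any prescribed subexponential bound for infinitely many $n$. Notation is
set up in Section~\ref{sec:model}.

Two ideas in the proofs have close precedents. The upper bound counts pairwise
comparisons of actions level by level, much as \citet[Lemma~11]{FRSZ} count the
pieces of their approximate value functions. The lower bound doubles oscillations
by repeatedly folding a function, a device used for neural networks by
\citet{Tel}. The Fighter recursion, however, contains no subtraction, and the
same numbers $a(j)$ must serve at every stock. Most of our work goes into
performing each fold under these restrictions with a bounded number of
additional missiles.

\section{The Model}\label{sec:model}

We use the notation of \citet{BS}. The probability of surviving an encounter with
salvo $j$ is $c(j)=u+(1-u)a(j)$. Starting from $N(0,t)=0$, put
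\begin{gather}
N^*(r,t)=\int_0^te^{s-t}N(r,s)\,ds,\qquad
N_n(j,t)=a(j)+c(j)N^*(n-j,t),\label{rec}\\
N(n,t)=\max_{1\le j\le n}N_n(j,t),\qquad
K(n,t)=\min\{j:N_n(j,t)=N(n,t)\}.\notag
\end{gather}
These definitions make sense for any non-decreasing sequence of probabilities. By
induction, $N$ and $N^*$ are continuous and non-decreasing in $t$.

For a function $F$ on $[0,\infty)$, the \textit{number of switches} $\sw F$ is
the supremum of those $\ell$ for which there are $t_0<\dots<t_\ell$ with
$F(t_{i-1})\ne F(t_i)$ for all $i$. If $F(t)$ is determined by
$F_1(t),\dots,F_k(t)$, then $\sw F\le\sum_i\sw F_i$.

The examples will first be built in the \textit{discounted model}, in which
$c(j)$ is replaced by the constant $u$. Given bounded non-decreasing rewards
$w(j)$ with $w(0)=0$, put $U(0,t)=0$ and
\begin{equation}\label{disc}
V(r,t)=\int_0^te^{s-t}U(r,s)\,ds,\qquad
U(r,t)=\max_{1\le j\le r}\{w(j)+uV(r-j,t)\}.
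\end{equation}
Thus $V(r,t)$ is the largest expected value of $\sum_iu^{i-1}w(j_i)$, where $j_i$
is the salvo at the $i$th encounter in a period of length $t$. Since $U$ is
non-decreasing in $t$, we have $uV(r,t)\le U(r,t)$. The values are therefore
unchanged if the salvo $0$ is allowed, and we allow it when comparing policies.
In particular $V$ is non-decreasing in $r$.

\begin{lem}\label{lem:cont}
Fix $w$, $u$, $n$ and a finite set of times. There is $\zeta>0$ with the
following property. If $\kappa>0$, and $|a(j)/\kappa-w(j)|\le\zeta$ and
$|c(j)-u|\le\zeta$ for $j\le n$, then at each of these times $K(n,t)$ attains the
maximum defining $U(n,t)$.
\end{lem}

\begin{proof}
Divide \eqref{rec} by $\kappa$. Induction on $r\le n$ gives
$N^*(r,t)/\kappa=V(r,t)+O(\zeta)$, uniformly in $t$. So the finitely many strict
inequalities between the terms of the maximum in \eqref{disc} persist for small
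$\zeta$.
\end{proof}

\section{Proof of the Upper Bound}\label{sec:up}

\begin{lem}\label{lem:sign}
Let $\sigma(r,r')$ be the supremum, over $\lambda,\mu\ge0$ and real $\kappa$, of
the number of switches of
$\mathbf 1\{\lambda N^*(r,t)-\mu N^*(r',t)>\kappa\}$. Then
$\sigma(r,r')\le\binom{r+r'}{r}$.
\end{lem}

\begin{proof}
Put $F(t)=\lambda N^*(r,t)-\mu N^*(r',t)-\kappa$. If $r=0$ or $r'=0$, then $F$ is
monotone and the claim is clear. Otherwise put
$G(t)=\lambda N(r,t)-\mu N(r',t)-\kappa$, so that $(e^tF)'=e^tG$. If
$\mathbf 1\{F>0\}$ alternates along $t_0<\dots<t_\ell$, the successive increments
of $e^tF$ are non-zero and alternate in sign. By the mean value theorem there are
then $\ell$ points at which $G$ is non-zero with alternating signs. Hence
$\sw\mathbf 1\{F>0\}\le1+\sw\mathbf 1\{G>0\}$.

Whether $G(t)>0$ is determined by which of the inequalities
$\lambda N_r(i,t)-\mu N_{r'}(j,t)>\kappa$ hold. By \eqref{rec}, each has the form
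considered in the lemma, for the pair $(r-i,r'-j)$. Induction now gives
\begin{equation}\label{binom}
\sigma(r,r')\le1+\sum_{s=0}^{r-1}\sum_{s'=0}^{r'-1}\binom{s+s'}{s}
=\binom{r+r'}{r},
\end{equation}
as required.
\end{proof}

\begin{thm}\label{thm:up}
For every non-decreasing sequence of probabilities $a$, every $0\le u\le1$ and
every $n\ge1$, we have $\sw K(n,\cdot)\le\frac12\binom{2n}{n}$.
\end{thm}

\begin{proof}
$K(n,t)$ is determined by which of the inequalities $N_n(j,t)>N_n(i,t)$, $i<j$,
hold. Thus $\sw K(n,\cdot)\le\sum_{0\le s<s'<n}\sigma(s,s')$. Apply
Lemma~\ref{lem:sign}, the identity in \eqref{binom}, and symmetry.
\end{proof}

\section{Doubling the Number of Switches}\label{sec:net}

From now on $0<u\le1$. Consider a directed graph with levels $0,1,2,\dots$. An
odd level has three nodes $i\in\{0,1,2\}$, and an even level has nine nodes
$(i,l)\in\{0,1,2\}^2$. Edges lead from level $k$ to level $k-1$, and are
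\[
i\to(i,l)\quad\text{for odd }k,\qquad (i,l)\to l\quad\text{for even }k.
\]
Given a real number $\theta_k(v)$ for each node $v$ of each level $k$, define
functions on $[0,1]$ by
\begin{equation}\label{net}
X_0(v,x)=\theta_0(v),\qquad
X_k(v,x)=\theta_k(v)+\int_0^x\max_{v\to v'}X_{k-1}(v',s)\,ds .
\end{equation}

\begin{lem}\label{lem:double}
For every integer $m\ge0$ the $\theta_k(v)$ can be chosen so that, for
$\nu=0,\dots,2^m$, the maximum of $X_{2m+4}((0,l),\nu2^{-m})$ over $l$ is
attained only at $l=1$ when $\nu$ is even, and only at $l=2$ when $\nu$ is odd.
\end{lem}

\begin{proof}
Let $\mathcal T_0=\{(0,0,0)\}$. Let $\mathcal T_{k+1}$ consist of all triples of
$C^2$ functions $(\wt F_0,\wt F_1,\wt F_2)$ on $[0,1]$ such that
\[
\wt F_i''=\max_l\{F_l+\beta_{il}\},\qquad i=0,1,2,
\]
for some $(F_0,F_1,F_2)\in\mathcal T_k$ and some constants $\beta_{il}$. The
$\theta$'s in \eqref{net} supply both constants of integration. So, by induction,
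for any triple in $\mathcal T_k$ and any constants $\beta_{il}$ we can arrange
that $X_{2k}((i,l),\cdot)=F_l+\beta_{il}$ for all $i,l$.

Let $\mathcal D_k$ be the uniform closure of the set of pairs
$(F_1-F_0,F_2-F_0)$ arising from $\mathcal T_k$. For $k\ge1$ it is closed under
multiplication by positive constants and under adding an affine function to
either component.

Define $\varphi(x)=1-x^2$ on $[-1,1]$, extend it by $\varphi(x+2)=-\varphi(x)$,
and put $\varphi_k(x)=\varphi(2^{k-1}x)$. The function $\varphi$ is $C^1$, and
$\varphi''=-2\sgn\varphi$ away from its zeros. Also
$\sgn(|\varphi(x)|-\frac34)=\sgn\varphi(2x)$, because both equal the sign of
$\frac12-\operatorname{dist}(x,2\mathbb Z)$. We claim that
\begin{equation}\label{claim}
(\varphi_k,-\varphi_k)\in\mathcal D_k\qquad\text{for }k\ge1 .
\end{equation}
For $k=1$ this holds because $\mathcal T_1$ contains all triples of quadratics.
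Assume it for $k$. Take $\beta>0$, put
$(\beta_0,\beta_1,\beta_2)=(0,\beta,-\beta)$, and use the step
\[
\wt F_i''=\max\{F_0+\tfrac34+\beta_i,\,F_1,\,F_2\}-\beta_i/2 .
\]
Let $(F_1-F_0,F_2-F_0)$ tend to $(\varphi_k,-\varphi_k)$, and write
$\psi=|\varphi_k|-\frac34$. It follows that $\mathcal D_{k+1}$ contains every
pair of functions with second derivatives
\[
\beta^{-1}\bigl(\max\{\beta_i,\psi\}-\max\{0,\psi\}-\beta_i/2\bigr),
\qquad i=1,2 .
\]
As $\beta\to0$ these converge boundedly, outside a finite set, to
$-\frac12\sgn\psi$ and $\frac12\sgn\psi$. Since
$-\frac12\sgn\psi=4^{-k-1}\varphi_{k+1}''$, integrating twice and rescaling
proves \eqref{claim} for $k+1$.

Finally, $\varphi_{m+2}(\nu2^{-m})=(-1)^\nu$. So some triple in
$\mathcal T_{m+2}$ has $(-1)^\nu(F_1-F_2)(\nu2^{-m})>0$ for all $\nu$. Realize it
with $\beta_{01}=\beta_{02}=0$ and $\beta_{00}$ sufficiently negative.
\end{proof}

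Nodes will be stocks and edges will be salvos. A salvo meant for one edge is also
available at the other nodes, and the next lemma makes it unprofitable there. Put
$M=5/u$ and $P=10M/u$. Writing $\rho=3i+l\in\{0,\dots,8\}$, give each node a
\textit{position} $y$ and a \textit{height} $p$:
\[
y(i)=1+i,\quad p(i)=P+i;\qquad y(i,l)=3+3\rho,\quad p(i,l)=P+M\rho .
\]
For an integer $y$, let $p_k(y)$ be the height of the node of level $k$ with the
largest position not exceeding $y$, and let $p_k(y)=0$ if there is none. The
\textit{length} of an edge $v\to v'$ is $y(v)-y(v')$. Define $g$ on the lengths
by
\begin{align*}
g(i-2-3\rho)&=8M+i-5\rho&&\text{for }i\to(i,l),\\
g(2+3\rho-l)&=9M+M\rho-ul&&\text{for }(i,l)\to l .
\end{align*}
The eighteen lengths are distinct. Those of the first kind run from $-24$ to $-2$
and have $g\le8M$. Those of the second kind run from $2$ to $24$ and have
$9M\le g\le17M$. The function $g$ is positive and increasing. Extend it to all
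integers $z\ge-24$ by using the largest length not exceeding $z$.

\begin{lem}\label{lem:table}
There are constants $\gamma_k$ with the following property. For a node $v$ of
level $k\ge1$ and an integer $z\ge-24$, the quantity
\[
\Lambda(z)=g(z)+u\,p_{k-1}(y(v)-z)
\]
equals $p(v)+\gamma_k$ if $z$ is the length of an edge leaving $v$, and is at
most $p(v)+\gamma_k-u$ otherwise.
\end{lem}

\begin{proof}
First let $z$ be one of the eighteen lengths, and write $\rho'=3i'+l'$.

Suppose $v=i$. If $z$ is the length of $i'\to(i',l')$, then
$y(v)-z=y(i',l')+i-i'$. So $\Lambda(z)=18M+i'$ when $i'\le i$, and
$\Lambda(z)=18M+i'-5$ when $i'>i$. If $z\ge2$, then $y(v)-z\le1$ and
$\Lambda(z)\le17M$. This gives the claim with $\gamma_k=18M-P$.

Suppose $v=(i,l)$. If $z$ is the length of $(i',l')\to l'$, then
$y(v)-z=1+l'+3(\rho-\rho')$. So $\Lambda(z)$ equals $19M+M\rho$ when
$\rho'=\rho$, is at most $19M+M\rho'+2$ when $\rho'<\rho$, and is at most $17M$
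when $\rho'>\rho$. If $z\le-2$, then $\Lambda(z)\le18M+2$. As $M\ge5$, this gives
the claim with $\gamma_k=19M-P$.

For any other $z$, let $z'$ be the largest length below $z$. Then
$\Lambda(z)\le\Lambda(z')$. If $z'$ belongs to an edge leaving $v$, then
$p_{k-1}$ jumps by at least $1$ at $y(v)-z'$, and so
$\Lambda(z)\le\Lambda(z')-u$.
\end{proof}

\section{Construction of the Rewards}\label{sec:rew}

The edges will be salvos of about $200$ missiles. It remains to produce the
initial values $\theta_k(v)$. We do this with much larger salvos, which are
optimal at the nodes only very close to the deadline. They come in groups, and
the scales are chosen so that, to first order, the $k$th group controls the
differences between the values of level $k$ and of no other level.

Fix $m$ and put
\[
L=2m+5,\qquad H=4L+4,\qquad Q=100 .
\]
For $0\le k\le L$ put
\[
b_k=2L+2+2k,\qquad h_k=b_k+H-1=6L+5+2k,\qquad R_k=h_kQ .
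\]
Node $v$ of level $k$ will correspond to the stock $r_k(v)=R_k+y(v)$. For small
$\tau>0$ define
\[
\eps=\tau^{2/3},\qquad I=\tau^{H-1+1/(H+1)},\qquad
J=\frac{(u\tau)^H}{H!},\qquad \alpha=\frac{H}{H+1}\,J\tau .
\]
Comparing exponents shows that, as $\tau\to0$,
\begin{equation}\label{scales}
\begin{gathered}
\tau I=o(J),\qquad J=o(\eps I),\qquad \eps^3I=o(\alpha),\qquad
\alpha=o(\eps^2I),\\
J=o\bigl(I^{1+1/(H+1)}\bigr),\qquad \eps^{6L+5}=o(I),\qquad I=o(\eps^{6L+4}).
\end{gathered}
\end{equation}

The free parameters are numbers $\chi_k(v)$ with $|\chi_k(v)-p(v)|\le\frac14$,
one for each node of levels $0,\dots,L$. Form step functions $\chi_k(y)$ from
them in the way that $p_k(y)$ was formed from the heights, and put
\[
e_k(y)=J\,\chi_k(y)^{H/(H+1)} .
\]
Each $e_k$ is non-decreasing and $e_k(0)=0$. Define
\begin{equation}\label{w}
w(j)=\begin{cases}
0,&0\le j<Q,\\
1,&Q\le j<2Q-24,\\
1+I+\alpha g(j-2Q),&2Q-24\le j<b_0Q,\\
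w(b_kQ-1)+e_k(j-b_kQ),&b_kQ\le j<(b_k+1)Q,\\
w((b_k+1)Q-1)+I,&(b_k+1)Q\le j<(b_k+2)Q,
\end{cases}
\end{equation}
where $0\le k\le L$, and keep $w$ constant thereafter. Then $w$ is
non-decreasing, and $1\le w(j)\le1+O(I)$ for $j\ge Q$.

Let $U$ and $V$ be given by \eqref{disc}. In this section $O$ and $o$ refer to
$\tau\to0$ with $m$ and $u$ fixed. They are uniform in $\chi$, in $s\in[0,\eps]$,
and in the finitely many stocks concerned. Let $\pi_i(s)$ be the probability of
at least $i$ encounters in time $s$, so that $\pi_i(s)=(1+o(1))s^i/i!$. For
$0\le h\le\infty$ put $G_h(s)=\sum_{i=1}^hu^{i-1}\pi_i(s)$.

\begin{lem}\label{lem:basic}
For $0\le s\le\eps$ and integers $h\ge0$,
\begin{align}
G_h(s)\le V(hQ+y,s)&\le G_h(s)+O(sI)&&\text{for }0\le y<Q,\label{crude}\\
V((h+1)Q,s)&\ge V(hQ,s)+u^h\pi_{h+1}(s),\label{block}\\
V(hQ+y,s)&=V(hQ,s)+O(\eps^2I)&&\text{for }0\le y\le75.\label{flat}
\end{align}
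\end{lem}

\begin{proof}
Firing $Q$ missiles at each of the first $h$ encounters earns $G_h(s)$.
Conversely, at most $h$ salvos can have size $Q$ or more, and only these earn
anything. Each earns $1+O(I)$, and the expected number of encounters is $s$. This
proves \eqref{crude}.

If there are at least $h+1$ encounters, an optimal policy for the stock $hQ$
fires fewer than $Q$ missiles at one of the first $h+1$. Adding $Q$ missiles to
the first such salvo raises its reward from $0$ to at least $1$. This proves
\eqref{block}.

For \eqref{flat} we may assume $h\ge1$, since both values vanish for $h=0$. Give
a salvo $j$ the \textit{index} $b=2$ if $2Q-24\le j<2Q$, and
$b=\lfloor j/Q\rfloor$ otherwise. Then $j\ge bQ-24$ and $w(j)\le w(bQ)+O(J)$. Let
$j$ be optimal at $(hQ+y,s)$. Salvos below $Q$ have total value $O(\eps)$, so
$b\ge1$. Also $b\le h$, because $y+24<Q$. The remaining stock is less than
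$(h-b+1)Q$, so \eqref{crude} gives
\[
U(hQ+y,s)\le w(bQ)+uV((h-b)Q,s)+O(\eps I)\le U(hQ,s)+O(\eps I).
\]
Integrate this, and use the monotonicity of $V$ in the stock.
\end{proof}

\begin{lem}\label{lem:control}
For $0\le k\le L$ and $0\le y\le51$,
\[
V(R_k+y,\eps)-V(R_k,\eps)=\alpha\chi_k(y)+o(\alpha).
\]
\end{lem}

\begin{proof}
For $1\le b\le h_k$ put $\Phi_b(s)=w(bQ)+uV((h_k-b)Q,s)$. Put $E_b=e_{k'}(y)$ if
$b=b_{k'}$ for some $k'$, and $E_b=0$ otherwise. Note that $b_{k'}<h_k$ for all
$k'$. We first show that
\begin{equation}\label{Umax}
U(R_k+y,s)=\max_b\{\Phi_b(s)+E_b\}+O(\eps^2I).
\end{equation}
The salvos $bQ$ and $b_{k'}Q+y$ give the lower bound. For the upper bound let $j$
be optimal, with index $b$. As before, $1\le b\le h_k$. If $b=b_{k'}$, then
$j\le bQ+y$. Indeed, otherwise the salvos $j$ and $(b+1)Q$ would both leave a
stock in $[(h_k-b-1)Q,(h_k-b)Q)$. The second would earn at least $I$ more at once
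and, by \eqref{crude}, lose only $O(\eps I)$ later. In all cases, therefore,
$w(j)\le w(bQ)+E_b+O(\alpha)$. The remaining stock is at most $(h_k-b)Q+75$, so
\eqref{flat} and \eqref{scales} give \eqref{Umax}.

Put $\Gamma_{k'}(s)=\max_b\Phi_b(s)-\Phi_{b_{k'}}(s)\ge0$. Subtract the case
$y=0$ from \eqref{Umax} and integrate. Since $\eps^3I=o(\alpha)$, we obtain
\begin{equation}\label{int}
V(R_k+y,\eps)-V(R_k,\eps)=\int_0^\eps e^{s-\eps}
\max_{k'}\bigl(e_{k'}(y)-\Gamma_{k'}(s)\bigr)^+ds+o(\alpha).
\end{equation}
Each term in the maximum is $O(J)$. Fix $k'$, and write $b=b_{k'}$ and
$h=h_k-b=H-1+2(k-k')$. By \eqref{w}, $w((b-1)Q)=w(bQ)$ and
$w((b+1)Q)\ge w(bQ)+I$. Comparing $\Phi_b$ with $\Phi_{b-1}$ by \eqref{block},
and with $\Phi_{b+1}$ by \eqref{crude}, gives
\begin{align}
\Gamma_{k'}(s)&\ge u^{h+1}\pi_{h+1}(s),\label{gap1}\\
\Gamma_{k'}(s)&\ge I-u^h\pi_h(s)-O(\eps I).\label{gap2}
\end{align}
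There are three cases.

\textit{(a) $k'<k$.} Here $h\ge H+1$. If $u^h\pi_h(s)\le I/2$, then
\eqref{gap2} gives $\Gamma_{k'}(s)\ge I/3$ for small $\tau$. Otherwise $s$ is at
least a positive constant times $I^{1/h}$. By \eqref{gap1}, $\Gamma_{k'}(s)$ is
then at least a positive constant times $I^{1+1/h}\ge I^{1+1/(H+1)}$. In either
case $\Gamma_{k'}(s)/J\to\infty$ by \eqref{scales}, uniformly in $s$. So for
small $\tau$ this term vanishes on all of $[0,\eps]$.

\textit{(b) $k'>k$.} Here $h+1\le H-2$. By \eqref{gap1} the term vanishes unless
$s=O(\tau^{H/(H-2)})=o(\tau)$. Its integral is $o(J\tau)=o(\alpha)$.

\textit{(c) $k'=k$.} Here $h=H-1$. Put $s=x\tau$. By \eqref{gap1},
$\Gamma_k(x\tau)\ge(1+o(1))Jx^H$, so the term vanishes outside a bounded range of
$x$. Let $x$ lie in a compact subset of $(0,\infty)$. For $b'>b_k$,
\eqref{block} gives
\[
\Phi_{b'}(s)-\Phi_{b_k}(s)\le O(I)-u^{H-1}\pi_{H-1}(s)<0
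\]
for small $\tau$, because $I=o(\tau^{H-1})$. For $b'\le b_k$, \eqref{crude} gives
\[
\Phi_{b'}(s)-\Phi_{b_k}(s)\le\sum_{i=H}^{h_k}u^i\pi_i(s)+O(\tau I)=J(x^H+o(1)).
\]
Hence $\Gamma_k(x\tau)/J\to x^H$, uniformly on such compact sets.

By the three cases and bounded convergence, the integral in \eqref{int} equals
\[
J\tau\int_0^\infty\bigl(\chi_k(y)^{H/(H+1)}-x^H\bigr)^+dx+o(\alpha)
=\alpha\chi_k(y)+o(\alpha).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:other}
Let $r=r_k(v)$ with $1\le k\le L$, and let $0\le j\le r$. If $j<2Q-24$ or
$j\ge b_0Q$, then for small $\tau$,
\[
w(j)+uV(r-j,\eps)<w(2Q)+uV(r-2Q,\eps).
\]
\end{lem}

\begin{proof}
We use \eqref{crude} and \eqref{scales}. Since $h_k-2\ge6L+5$, the right side is
at least $1+I+uG_{6L+5}(\eps)$. If $j<2Q-24$, the left side is at most
\[
1+uG_\infty(\eps)+O(\eps I)=1+uG_{6L+5}(\eps)+o(I).
\]
If $j\ge b_0Q$, then $\lfloor(r-j)/Q\rfloor\le h_L-b_0=6L+3$, and the left side is
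at most $1+uG_{6L+3}(\eps)+O(I)$. This suffices because
$I=o(\pi_{6L+4}(\eps))$.
\end{proof}

We next superimpose $w$ on a prescribed sequence. Fix an integer $d\ge1$ and a
non-decreasing sequence $f$, independent of $\tau$, with $f(0)=0$ and $f(j)=f(d)$
for $j\ge d$. Put
\[
D=3d,\qquad \wh w(j)=f(j)+w(\lfloor j/D\rfloor),\qquad
\langle r\rangle=Dr+D-1 .
\]
Let $\wh U$ and $\wh V$ be the values \eqref{disc} for the rewards $\wh w$.

\begin{lem}\label{lem:hat}
For all $r$,
\[
\wh V(\langle r\rangle,\eps)\le f(d)G_\infty(\eps)+V(r,\eps),
\]
and for $r\ge R_0$ the two sides differ by $o(\alpha)$.
\end{lem}

\begin{proof}
Under any policy the rewards $f(j_i)$ contribute at most $f(d)G_\infty(\eps)$.
The numbers $\lfloor j_i/D\rfloor$ have sum at most $r$, so the remaining rewards
contribute at most $V(r,\eps)$.

Now let $r\ge R_0$ and take a policy attaining $V(r,\eps)$. Call an encounter
\textit{idle} if this policy fires fewer than $Q$ missiles at it. Let $\mu$ be
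the expected sum of $u^{i-1}$ over the idle encounters $i$. Then
\[
G_{6L+5}(\eps)\le V(r,\eps)\le G_\infty(\eps)-\mu+O(\eps I),
\]
so $\mu=O(\eps I)$. With the stock $\langle r\rangle$, multiply each non-idle
salvo by $D$. Fire $d$ missiles at each of the first two idle encounters, which
is possible as $2d\le D-1$, and none at the other idle encounters. This policy
falls short of the upper bound only by the discounted rewards $f(d)$ at the third
and later idle encounters. Given the history up to the first idle encounter, the
number $Z$ of later encounters is Poisson with mean at most $\eps$, and
$E(Z-1)^+\le\eps^2$. The shortfall is thus at most
$f(d)\eps^2\mu=O(\eps^3I)=o(\alpha)$.
\end{proof}

\section{Counterexamples to [A] with Exponentially Many Switches}\label{sec:ce}

\begin{lem}\label{lem:sim}
Let $0<u\le1$, $m\ge0$ and $T>0$, let $d$, $D$ and $f$ be as above, and put
\[
n=D(1600m+4502)-1\le4800\,d\,(m+3).
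\]
The parameters $\tau$ and $\chi$, and times $0<t_0<\dots<t_{2^m}<T$, can be chosen
so that $w\le2$ and every salvo $j$ attaining $\wh U(n,t_\nu)$ satisfies
\[
\lfloor j/D\rfloor=195\ \text{ for even }\nu,\qquad
\lfloor j/D\rfloor=192\ \text{ for odd }\nu .
\]
\end{lem}

\begin{proof}
\textit{Step 1: prescribing the values at time $\eps$.} Define a continuous map
$\Theta$ of the parameter vector $\chi$ by
\[
\Theta(\chi)_k(v)=\alpha^{-1}
\bigl[\wh V(\langle r_k(v)\rangle,\eps)-\wh V(\langle R_k\rangle,\eps)\bigr].
\]
By Lemmas~\ref{lem:control} and~\ref{lem:hat},
$\|\Theta(\chi)-\chi\|_\infty\le\xi$ for some $\xi=\xi(\tau)>0$ tending to $0$
with $\tau$. Take $\tau$ so small that $\xi\le\frac18$. Let $p$ be the vector of
heights, and let $\zeta$ be any vector with $\|\zeta\|_\infty\le\xi$. The map
$\chi\mapsto\chi-\Theta(\chi)+p+\zeta$ sends the cube
$\|\chi-p\|_\infty\le2\xi$ into itself. By Brouwer's fixed point theorem, this
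cube contains a $\chi$ with
\begin{equation}\label{exact}
\Theta(\chi)=p+\zeta .
\end{equation}

\textit{Step 2: only edges are optimal.} Let $\chi$ be any point of this cube.
For $r=r_k(v)$ with $k\ge1$, and $0\le j\le r$, put
\[
\Psi(j,t)=f(d)+w(j)+u\wh V(\langle r-j\rangle,t).
\]
At the stock $\langle r\rangle$, a salvo $j'$ has total value at most
$\Psi(\lfloor j'/D\rfloor,t)$, with equality if $j'$ is a positive multiple of
$D$. Call $j$ an \textit{edge salvo} if $j-2Q$ is the length of an edge
$v\to v'$. In that case $r-j=r_{k-1}(v')$.

Let $2Q-24\le j<b_0Q$ and $z=j-2Q$. Then $r-j=R_{k-1}+y(v)-z$, where
$y(v)-z\le51$. Apply Lemma~\ref{lem:hat}, and then Lemma~\ref{lem:control} if
$y(v)\ge z$, or the monotonicity of $V$ if $y(v)<z$. This gives
\[
\Psi(j,\eps)\le C_k+\alpha\Lambda(z)+o(\alpha),
\]
where $C_k$ does not depend on $j$, and equality holds for edge salvos. By
Lemmas~\ref{lem:other} and~\ref{lem:hat}, every remaining $j$ obeys the bound
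obtained for $z=0$, which is not a length. So by Lemma~\ref{lem:table}, for small
$\tau$, $\Psi(\cdot,\eps)$ is larger by at least $u\alpha/2$ at each edge salvo
than at each $j$ that is not an edge salvo. Fix such a $\tau$, small enough that
also $\eps<T$ and $w\le2$.

For stocks up to $n=\langle r_L(0)\rangle$ we have
$|\partial_t\wh V|=|\wh U-\wh V|\le n(f(d)+2)$. Hence for all sufficiently small
$\delta>0$, independently of $\chi$ in the cube, only edge salvos maximize
$\Psi(\cdot,t)$ for $\eps\le t\le\eps+\delta$.

\textit{Step 3: passing to \eqref{net}.} On this interval put
\[
Y_k(v,t)=e^{t-\eps}\bigl[\wh V(\langle r_k(v)\rangle,t)-\alpha p(v)\bigr].
\]
Step~2 and the equality case of Lemma~\ref{lem:table} give the exact equations
\[
\partial_tY_k(v,t)=\lambda_ke^{t-\eps}+u\max_{v\to v'}Y_{k-1}(v',t),
\qquad \lambda_k=f(d)+1+I+\alpha\gamma_k,
\]
for $k\ge1$. The optimal edge salvos are those whose edges attain this maximum.
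To remove the part common to all nodes of a level, define $Z_k(t)$ by
\[
Z_k(\eps)=\wh V(\langle R_k\rangle,\eps),\qquad Z_0'=0,\qquad
Z_k'=\lambda_ke^{t-\eps}+uZ_{k-1}\quad(k\ge1).
\]
Take $\theta$ from Lemma~\ref{lem:double} and put
$\zeta_k(v)=\alpha^{-1}\delta^{1/2}(u\delta)^k\theta_k(v)$. For small $\delta$ we
have $\|\zeta\|_\infty\le\xi$, so we may choose $\chi$ satisfying \eqref{exact}.
Set
\[
\wt X_k(v,x)=
\frac{Y_k(v,\eps+\delta x)-Z_k(\eps+\delta x)}{\delta^{1/2}(u\delta)^k},
\qquad 0\le x\le1 .
\]
Then $\wt X_k(v,0)=\theta_k(v)$, and for $k\ge1$ these functions satisfy the
recursion in \eqref{net} exactly. At level $0$ the bound on $\partial_t\wh V$
gives $\wt X_0(v,x)=\theta_0(v)+O(\delta^{1/2})$ as $\delta\to0$. By induction,
$\wt X_k\to X_k$ uniformly for every $k\le L$.

The stock $n$ corresponds to node $0$ of level $L=2m+5$, whose edge to $(0,l)$ is
the salvo $198-3l$. Lemma~\ref{lem:double} now gives the assertion for small
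$\delta$, with $t_\nu=\eps+\delta\nu2^{-m}$.
\end{proof}

\begin{thm}\label{thm:low}
Let $0<u\le1$ and $T>0$. For every integer $m\ge0$ there are a strictly
increasing sequence of probabilities $a$ with $a(0)=0$, a stock $n\le4800(m+3)$,
and times $0<t_0<\dots<t_{2^m}<T$ such that
\begin{equation}\label{zigzag}
K(n,t_0)>K(n,t_1)<K(n,t_2)>\cdots .
\end{equation}
Consequently \eqref{main} holds.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:sim} with $f=0$ and $d=1$, and put
\[
a(j)=\kappa\bigl[\wh w(j)+\kappa(1-2^{-j})\bigr].
\]
For small $\kappa>0$ this is a strictly increasing sequence of probabilities. As
$\kappa\to0$ we have $a(j)/\kappa\to\wh w(j)$ and $c(j)\to u$, so
Lemma~\ref{lem:cont} gives \eqref{zigzag}. For \eqref{main}, take
$m=\lfloor n/4800\rfloor-3$ and use Theorem~\ref{thm:up}.
\end{proof}

The kill probabilities in this proof are small. For the Invincible Fighter they
can instead be taken close to any prescribed ones.

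\begin{thm}\label{thm:near}
Let $u=1$, $T>0$ and $0<\eta<1$. Let $a_0$ be any non-decreasing sequence of
probabilities with $a_0(0)=0$, and choose $d\ge1$ with
$\sup_ja_0(j)-a_0(d)\le\eta/4$. For every integer $m\ge0$ there is a strictly
increasing sequence of probabilities $a$, with $a(0)=0$ and
\[
\sup_j|a(j)-a_0(j)|\le\eta,
\]
such that \eqref{zigzag} holds for some $n\le4800\,d\,(m+3)$ and some times
$0<t_0<\dots<t_{2^m}<T$. For $a_0(j)=1-q^j$ with $0<q<1$, one may take
$d=\lceil\log(4/\eta)/\log(1/q)\rceil$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:sim} with
$f(j)=(8/\eta)(1-\eta/2)\,a_0(\min\{j,d\})$, and put
\[
a(j)=\frac\eta8\,\wh w(j)+\kappa(1-2^{-j}),\qquad 0<\kappa\le\eta/4 .
\]
This sequence is strictly increasing. Since $0\le w\le2$, we have $0\le a(j)<1$
and $-3\eta/4\le a(j)-a_0(j)\le\eta/2$. Here $c(j)=1=u$, so
Lemma~\ref{lem:cont}, with scale factor $\eta/8$, gives \eqref{zigzag} for small
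$\kappa$.
\end{proof}

So far the sequence has depended on $m$. To obtain a single sequence, let
$\mathcal A$ be the space of non-decreasing sequences of probabilities with
$a(0)=0$. It is complete in the uniform metric.

\begin{cor}
Let $u=1$, and let $B(n)\ge1$ satisfy $\log B(n)=o(n)$. There is a dense
$G_\delta$ subset of $\mathcal A$ each member of which is strictly increasing and
has $\sw K(n,\cdot)>B(n)$ for infinitely many $n$.
\end{cor}

\begin{proof}
Let $\mathcal O_k$ be the interior of the set of $a\in\mathcal A$ for which
$\sw K(n,\cdot)>B(n)$ for some $n\ge k$. In the proof of
Theorem~\ref{thm:near}, the sequence $(\eta/8)\wh w$ belongs to $\mathcal A$ and
is within $\eta$ of $a_0$. By Lemma~\ref{lem:cont}, \eqref{zigzag} holds
throughout a neighborhood of it, with $n=3d(1600m+4502)-1$. For large $m$ we have
$n\ge k$ and $2^m>B(n)$. Thus each $\mathcal O_k$ is open and dense. So is each
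set $\{a:a(j)<a(j+1)\}$, and Baire's theorem applies.
\end{proof}

\noindent{\bf Remark.} The lower bound uses $u>0$, and we do not know whether
$S_0(n)$ is exponential. The constant $4800$ has not been optimized. In our
examples the competing salvos have very nearly equal values, so the results
concern the shape of the exactly optimal rule and do not show that monotone rules
perform poorly.

\end{document}
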